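\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{\bf Topological classification of linear multivariable systems
with control and observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give complete invariants and a canonical form for all linear
time-invariant systems $(A,B,C)$ under homeomorphisms of the state and
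continuous invertible feedback that leave the output unchanged. This extends
the canonical form of Li and Zhang from $B=0$ to arbitrary $B$. For systems
without control we then allow a homeomorphism of the output space as well,
and again obtain a canonical form. It is unique up to linear equivalence
among systems satisfying a condition on the unobservable imaginary
eigenvalues, which holds for all detectable systems and all single-output
systems. A nilpotent example shows that uniqueness can fail without this
condition.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.}
Primary 93B17; Secondary 93B10, 93C05, 37C15.

\section{Introduction and main results}

We are concerned with the system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t),\qquad w(t)=Cx(t),\qquad t\ge0,
\end{equation}
with state $x\in X=\R^n$, continuous control $u$ with values in $\R^m$, and
output $w\in\R^p$. We write $\Sigma=(A,B,C)$, or $(A,C)$ if $B=0$. Objects
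attached to a second system $\Sigma'=(A',B',C')$ of the same size carry a
prime.

Kuiper \cite{Kuiper} and Ladis \cite{Ladis} classified linear ODEs
topologically; see also \cite{BW}. For pairs $(A,B)$, the linear
classification is due to Brunovsk\'y \cite{Bru} and the topological one to
Willems \cite{Willems}; see also \cite{Li,LZ13}. The closest work to ours is
that of Li and Zhang \cite{LZ}. Their main result, \cite[Theorem 1.2]{LZ},
reduces a pair $(A,C)$ to a central part, an observable hyperbolic part and
an unobserved diagonal part with entries $\pm1$. They defer the general
system \eqref{sys} to later work, and we know of no solution of that problem
in the literature. We solve it here. For $B=0$ we also remove the requirement
that the output be left unchanged.

\begin{definition}\label{def1}
$\Sigma$ and $\Sigma'$ are \emph{topologically equivalent} if there is a
homeomorphism $(x,u)\mapsto(H(x),G(x,u))$ of $\R^n\times\R^m$, with $H$ a
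homeomorphism of $\R^n$, such that
\begin{enumerate}
\item[i)] this map and its inverse take solutions $(x(\cdot),u(\cdot))$ of
one system to solutions of the other;
\item[ii)] $C'H(x)=Cx$ for all $x$.
\end{enumerate}
They are \emph{linearly equivalent} if $H$ and $G$ can be chosen linear.
\end{definition}

For $B=B'=0$ this is the definition of \cite{LZ}, and for $C=C'=0$ it is that
of \cite{Li}.

For an operator $L$, let $n^+(L)$ and $n^-(L)$ count the eigenvalues with
positive and negative real part. We call $L$ \emph{hyperbolic} if it has no
eigenvalue in $i\R$, and call $\diag(I_{n^+(L)},-I_{n^-(L)})$ its \emph{sign
matrix}. Let $R=\im[B,AB,\dots,A^{n-1}B]$ and let $\bar A$ be the operator
induced on $X/R$. Let $X_*\supset R$ be the preimage of the centre subspace of
$\bar A$, and let $\Sigma_*=(A_*,B_*,C_*)$ be the restriction of $\Sigma$ to
$X_*$. Thus $\Sigma_*$ consists of the controllable part and the
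uncontrollable imaginary modes. Finally, $\cO(\Sigma)$ is the vector space of
all outputs $w:[0,\infty)\to\R^p$, over all initial states and controls.

Our main result holds with no assumption on the systems.

\begin{theorem}\label{T1}
1) $\Sigma$ and $\Sigma'$ are topologically equivalent if and only if
\begin{enumerate}
\item[i)] $\Sigma_*$ and $\Sigma'_*$ are linearly equivalent;
\item[ii)] $\cO(\Sigma)=\cO(\Sigma')$;
\item[iii)] $n^+(\bar A)=n^+(\bar A')$ and $n^-(\bar A)=n^-(\bar A')$.
\end{enumerate}
2) Every $\Sigma$ is topologically equivalent to a system
\begin{equation}\label{can1}
\left(\begin{bmatrix}A_*&0&0\\0&\widehat A&0\\0&0&E\end{bmatrix},\
\begin{bmatrix}B_*\\0\\0\end{bmatrix},\
\begin{bmatrix}C_*&\widehat C&0\end{bmatrix}\right),
\end{equation}
where $E$ is a sign matrix, $\widehat A$ is hyperbolic, and
$\widehat Ce^{t\widehat A}q\notin\cO(\Sigma_*)$ for $q\ne0$. The matrix $E$
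and the similarity class of $\widehat A$ are topological invariants.
\end{theorem}

\begin{remark}
For $B=0$, the system $\Sigma_*$ is the central part and
$(\widehat A,\widehat C)$ is the observable hyperbolic part, so \eqref{can1}
is the form of \cite[Theorem 1.2]{LZ}. Part 1) also proves
\cite[Corollary 1.1]{LZ}, which says that topologically equivalent central
pairs $(A,C)$ are linearly equivalent. That statement needs a new proof. The
argument in \cite{LZ} yields a similarity of the state matrices, but does not
show that it can be chosen to match the outputs. It also passes through the
assertion \cite[Lemma 4.1]{LZ} that conjugacies preserve the centre subspace.
This fails for $\dot x_1=0$, $\dot x_2=x_1$, $\dot x_3=x_3$: one may add
$\beta(x_1)e^{x_2/x_1}$ to $x_3$, with $\beta$ continuous and supported in
$[1,2]$. No result of \cite{LZ} is used below.
\end{remark}

For systems without control we next let homeomorphisms act on both spaces, as
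is done for chains of linear mappings in \cite{RS}.

\begin{definition}
$(A,C)$ and $(A',C')$ are \emph{weakly topologically equivalent} if there are
homeomorphisms $H$ of $\R^n$ and $\Phi$ of $\R^p$ with
\[
H(e^{tA}x)=e^{tA'}H(x),\qquad C'H(x)=\Phi(Cx)\qquad(x\in\R^n,\ t\in\R).
\]
They are \emph{weakly linearly equivalent} if $H$ and $\Phi$ can be chosen
linear.
\end{definition}

For an $A$-invariant subspace $V$, write $V=V^0\oplus V^h$ for its central and
hyperbolic parts. For $\lambda\in i\R$, let $V_\lambda$ be the generalized
eigenspace, taken in $V$ if $\lambda=0$ and in the complexification of $V$
otherwise. Put
\[
K=\ker C,\qquad N=\bigcap_{j\ge0}\ker CA^j,\qquad W=\sum_{j\ge0}A^jK .
\]
Then $N\subset K\subset W$, and $N$ and $W$ are invariant. The \emph{core}
$(A_{\rm co},C_{\rm co})$ of $(A,C)$ is the induced system with state space
$(X^0+W)/N^h$ and output space $C(X^0+W)$. We shall use the following
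condition.
\begin{enumerate}
\item[(M)] For each $\lambda\in i\R$ with $N_\lambda\neq0$, the space
$W_\lambda$ is spanned by part of a Jordan basis of $X_\lambda$.
\end{enumerate}
Invariant subspaces spanned by part of a Jordan basis are called
\emph{marked}; see \cite{BRS}.

\begin{theorem}\label{T2}
Let $E_1$ and $E_2$ be the sign matrices of $A$ on $X/W$ and on $N$.

\noindent 1) Every $(A,C)$ is weakly topologically equivalent to
\begin{equation}\label{can2}
\left(\begin{bmatrix}A_{\rm co}&0&0\\0&E_1&0\\0&0&E_2\end{bmatrix},\
\begin{bmatrix}C_{\rm co}&0&0\\0&I&0\\0&0&0\end{bmatrix}\right),
\end{equation}
and $E_1,E_2$ are invariants of weak topological equivalence.

\noindent 2) Two systems that both satisfy {\rm(M)} are weakly topologically
equivalent if and only if $E_1=E_1'$, $E_2=E_2'$ and their cores are weakly
linearly equivalent.
\end{theorem}

\begin{remark}
Condition (M) is vacuous for observable, detectable and hyperbolic systems.
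It is clear when every imaginary eigenvalue is semisimple or has a single
Jordan block. It also holds whenever $p=1$. In that case $W_\lambda$ is
$X_\lambda$ or a hyperplane containing $(A-\lambda)X_\lambda$. For a
hyperplane, take a Jordan basis and, among the chain generators outside
$W_\lambda$, one with the shortest chain. Subtracting multiples of it moves
the other generators into $W_\lambda$. So the single-output classification is
complete.
\end{remark}

\begin{theorem}\label{T3}
There are two systems without control, with $n=21$, $p=5$ and nilpotent state
matrices, that equal their cores and are weakly topologically equivalent but
not weakly linearly equivalent.
\end{theorem}

Hence (M) cannot be omitted from Theorem \ref{T2}. We do not determine the
weak equivalence classes when (M) fails, and we do not treat output
homeomorphisms when $B\neq0$.

Section \ref{S2} studies equivariant maps between linear ODEs, and Section
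\ref{S3} gives a criterion for linear equivalence. Theorems \ref{T1} and
\ref{T2} are proved in Sections \ref{S4} and \ref{S5}. Section \ref{S6}
contains an example and the proof of Theorem \ref{T3}.

\section{Equivariant maps between linear ODEs}\label{S2}

Let $A$ and $L$ act on finite-dimensional real spaces $X$ and $Y$. We call
$F:X\to Y$ \emph{equivariant} if it is continuous, $F(0)=0$, and
$F(e^{tA}x)=e^{tL}F(x)$ for all $t,x$. A \emph{conjugacy} is an equivariant
homeomorphism.

\subsection{Conjugacies and sections}

\begin{proposition}[Kuiper \cite{Kuiper}, Ladis \cite{Ladis}]\label{KL}
A conjugacy $X\to Y$ exists if and only if $n^\pm(A)=n^\pm(L)$ and the central
parts of $A$ and $L$ are similar.
\end{proposition}

The next lemma is a version of \cite[Proposition 2.4]{LZ}, which is stated
there without proof. We use the usual fundamental domain construction.

\begin{lemma}\label{section}
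Let $\pi:X\to Y$ be a linear surjection with $\pi A=L\pi$, where $L$ is
hyperbolic. There is an equivariant $\sigma:Y\to X$ with
$\pi\sigma=\mathrm{id}$. Consequently $x\mapsto(\pi x,\,x-\sigma(\pi x))$ is a
conjugacy $X\to Y\times\ker\pi$.
\end{lemma}

\begin{proof}
Suppose first that $L$ is stable. Choose a linear right inverse $s$ of $\pi$
with values in the stable subspace of $A$, and let $\mathbb S$ be the unit
level set of a quadratic Lyapunov function for $L$. The map
$(t,\theta)\mapsto e^{tL}\theta$ is a homeomorphism from $\R\times\mathbb S$
onto $Y\setminus\{0\}$. Set $\sigma(e^{tL}\theta)=e^{tA}s\theta$ and
$\sigma(0)=0$. This is continuous at $0$, because $e^{tL}\theta\to0$ forces
$t\to+\infty$. For unstable $L$ reverse time. In general, add the sections
over the stable and unstable parts.
\end{proof}

\subsection{Imaginary eigenvalues}

Let $\Pi_\lambda$ denote the spectral projection at $\lambda\in i\R$. For
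$v\in X_\lambda$ put $\tilde v=v$ if $\lambda=0$, and $\tilde v=v+\bar v$
otherwise. All limits are taken as $\eps\downarrow0$. Equivariant maps need
not be differentiable, and the following lemma is our substitute for a
derivative.

\begin{lemma}\label{deriv}
Let $F:X\to Y$ be equivariant and let $V\subset X$ be an invariant subspace,
possibly zero. Suppose that, in linear coordinates on $V$,
\[
F(x+z)=\sum_{|\alpha|\le d}c_\alpha(x)z^\alpha\qquad(x\in X,\ z\in V)
\]
with continuous $c_\alpha$. Let $M$ be the derivative of $F|_V$ at $0$. If
$v\in X_\lambda$, $j\ge0$ and $(A-\lambda)^jv\in V_\lambda$, then
\[
\eps^{-1}(L-\lambda)^j\Pi_\lambda F(\eps\tilde v)\longrightarrow
M(A-\lambda)^jv .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $V=0$.} If $j=0$ then $v=0$, so let $j\ge1$ and
$T=\eps^{-1/j}$. For $|t|\le T$ we have
$|\eps e^{tA}\tilde v|=O(\eps T^{j-1})=O(1/T)$. Therefore
\[
e^{sT(L-\lambda)}\Pi_\lambda F(\eps\tilde v)
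=e^{-\lambda sT}\Pi_\lambda F(\eps e^{sTA}\tilde v)\longrightarrow0
\]
uniformly for $|s|\le1$. The left side is a polynomial in $s$ of degree less
than $\dim Y$, so its coefficients tend to zero. The coefficient of $s^j/j!$
is $\eps^{-1}(L-\lambda)^j\Pi_\lambda F(\eps\tilde v)$.

\emph{Step 2: general $V$.} Choose a linear projection $\rho$ of $X$ onto $V$
and put $g(x)=F(x-\rho x)$. This is a continuous function on $X/V$ that
vanishes at $0$. Continuity of the $c_\alpha$ gives
\begin{equation}\label{taylor}
F(x)=g(x)+M\rho x+o(|x|)\qquad(x\to0).
\end{equation}
Moreover $g(e^{tA}x)=e^{tL}F(x-e^{-tA}\rho e^{tA}x)$. Hence every component of
$g\circ e^{tA}$ is a linear combination of components of the $c_\alpha(x)$
multiplied by monomials in $x$ of degree at most $d$. The components of all
the $g\circ e^{tA}$ thus span a finite-dimensional space of functions on
$X/V$, which is invariant under the flow.

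Let $\Gamma:X/V\to\R^r$ list a basis of this space. The flow acts on it by a
continuous one-parameter group, so $\Gamma(e^{tA}x)=e^{tZ}\Gamma(x)$ for a
matrix $Z$. Also $g=\Lambda\Gamma$ with $\Lambda$ linear. By \eqref{taylor},
for each fixed $t$,
\[
\eps^{-1}e^{tL}F(\eps\tilde v)-\eps^{-1}\Lambda e^{tZ}\Gamma(\eps\tilde v)
-M\rho e^{tA}\tilde v\longrightarrow0 .
\]
These functions of $t$ lie in a fixed finite-dimensional space of exponential
polynomials, so their coefficients tend to zero. The coefficient of
$t^je^{\lambda t}/j!$ is
\[
\eps^{-1}(L-\lambda)^j\Pi_\lambda F(\eps\tilde v)
-\eps^{-1}\Lambda(Z-\lambda)^j\Pi_\lambda\Gamma(\eps\tilde v)
-M(A-\lambda)^jv .
\]
The middle term tends to zero by Step 1, applied to $\Gamma$ on $X/V$.
\end{proof}

Write $A|_{X^0}=S+J$ with commuting semisimple and nilpotent parts, and put
$\cE_k(X)=\ker J\cap J^kX^0$. The multiplicity of $\lambda$ in $\cE_k(X)$ is
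the number of Jordan chains at $\lambda$ of length greater than $k$. Invariant
subspaces of this kind underlie the proofs of Proposition \ref{KL}; compare
\cite{Kuiper,BW}. We give a direct argument for their invariance.

\begin{lemma}\label{height}
Every equivariant $F:X\to Y$ maps $\cE_k(X)$ into $\cE_k(Y)$, for all $k\ge0$.
\end{lemma}

\begin{proof}
The space $\cE_0$ is the union of the bounded orbits, which settles $k=0$. Let
$k\ge1$ and $z=J^kx$ with $Jz=0$. As $F(z)\in\cE_0(Y)$, it suffices to prove
$\ell F(z)=0$ for every $\lambda\in i\R$ and every complex linear functional
$\ell$ with $\ell(L-\lambda)^k=0$.

For $r\in\{1,k\}$ put $x_\eps=r!\,\eps^rJ^{k-r}x$. Then
$e^{sJ/\eps}x_\eps\to s^rz$ for each real $s$. The function
\[
f_\eps(s)=e^{-\lambda s/\eps}\,\ell F(e^{sA/\eps}x_\eps)
\]
is a polynomial of degree less than $k$. The group $e^{tS}$ is bounded and $F$
is uniformly continuous on bounded sets, so
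\[
f_\eps(s)=e^{-\lambda s/\eps}\,\ell F(e^{sA/\eps}s^rz)+o(1)
=\ell F(s^rz)+o(1).
\]
The last equality holds because $t\mapsto e^{-\lambda t}\ell F(e^{tA}s^rz)$ is
a bounded polynomial. Thus $f(s)=\ell F(sz)$ and $f(s^k)$ are both polynomials
of degree less than $k$. It follows that $f$ is constant, and $f(1)=f(0)=0$.
\end{proof}

\section{Linear equivalence}\label{S3}

A \emph{trajectory} of $\Sigma$ is a $C^1$ curve, on any interval, with
$\dot x-Ax\in\im B$. Replacing $A$ by $A+BF$ does not change the trajectories.
A \emph{morphism} $\Sigma\to\Sigma'$ is a linear map $P$ of state spaces that
takes trajectories to trajectories and preserves the output. Equivalently,
\begin{equation}\label{morph}
P\im B\subset\im B',\qquad \im(PA-A'P)\subset\im B',\qquad C'P=C .
\end{equation}
The state dimensions may differ here. For systems of the same size, a morphism
whose inverse is a morphism gives a linear equivalence. Indeed
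$PA-A'P=B'F$ and $PB=B'S$ for some $F$ and some invertible $S$, and we take
$G(x,u)=Fx+Su$.

We recall Brunovsk\'y's theorem \cite{Bru}, in its standard form for pairs
that need not be controllable (see \cite[Section 2.1]{Li}).

\begin{proposition}\label{brun}
After a linear feedback, $R$ has an $A$-invariant complement and a basis made
of chains $e_0,\dots,e_{k-1}$ with $Ae_0=0$ and $Ae_j=e_{j-1}$, whose last
vectors $e_{k-1}$ form a basis of $\im B$. The chain lengths and the Jordan
blocks of $\bar A$ are complete invariants of $(A,B,0)$ under linear
equivalence.
\end{proposition}

We also use Fitting's decomposition. Given linear maps $P:X\to X'$ and
$P':X'\to X$, put $T=P'P$ and, for large $\nu$,
\begin{equation}\label{fit}
X=X_{\rm inv}\oplus X_{\rm nil},\qquad X_{\rm inv}=\im T^\nu,\qquad
X_{\rm nil}=\ker T^\nu .
\end{equation}
Decompose $X'$ in the same way using $PP'$. The two projections in \eqref{fit}
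are polynomials in $T$. The map $P:X_{\rm inv}\to X'_{\rm inv}$ is bijective,
and its inverse has the form $f(T)P'$ for a polynomial $f$.

\begin{proposition}\label{two}
Suppose that there are morphisms $P:\Sigma\to\Sigma'$ and
$P':\Sigma'\to\Sigma$, and that $(A,B,0)$ and $(A',B',0)$ are linearly
equivalent. Then $\Sigma$ and $\Sigma'$ are linearly equivalent.
\end{proposition}

\begin{proof}
Polynomials in $T=P'P$ take trajectories to trajectories, so the projections
in \eqref{fit} do. By \eqref{morph}, $\im B$ splits along \eqref{fit}, and the
off-diagonal blocks of $A$ have range in $\im B$. After a feedback, $\Sigma$
is therefore the direct sum of systems $\Sigma_{\rm inv}$ and
$\Sigma_{\rm nil}$, with outputs added. The output of $\Sigma_{\rm nil}$ is
zero, since $C=CT^\nu$. The same holds for $\Sigma'$.

The map $P:\Sigma_{\rm inv}\to\Sigma'_{\rm inv}$ and its inverse are
morphisms. The lists of invariants in Proposition \ref{brun} are joined under
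direct sums. They agree for $\Sigma,\Sigma'$ and for
$\Sigma_{\rm inv},\Sigma'_{\rm inv}$, and hence for
$\Sigma_{\rm nil},\Sigma'_{\rm nil}$. These last two systems have zero output,
so they are isomorphic. Add this isomorphism to $P|_{X_{\rm inv}}$.
\end{proof}

Morphisms will be produced by the following observation.

\begin{remark}\label{closed}
If a finite system of linear equations can be satisfied with arbitrarily small
error, then it has an exact solution, because the range of a matrix is closed.
The approximate solutions need not be bounded.
\end{remark}

\section{Topological equivalence}\label{S4}

We first reduce a system to \eqref{can1}. We then extract a morphism from a
topological equivalence by taking moments along suitable trajectories.

\subsection{Reduction to the canonical form}\label{S41}

By Proposition \ref{brun} we may assume that $X=X_*\oplus X_h$ and that
$\Sigma$ reads
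\[
\dot x_*=A_*x_*+B_*u,\qquad\dot x_h=A_hx_h,\qquad w=C_*x_*+C_hx_h .
\]
Here $A_h$ is hyperbolic, $n^\pm(A_h)=n^\pm(\bar A)$, and $\Sigma_*$ is a
direct sum of Brunovsk\'y chains and an ODE $\dot x_0=A_0x_0$ with imaginary
spectrum.

\emph{Step 1: the matrix $\widehat A$.} Put $Q=\cO(\Sigma)/\cO(\Sigma_*)$.
The shifts $w\mapsto w(\cdot+\tau)$, $\tau\ge0$, act on $Q$. The map
$\pi:X_h\to Q$ sending $x_h$ to the class of $C_he^{tA_h}x_h$ is onto, and it
intertwines $e^{\tau A_h}$ with the shift. So the shift on $Q$ equals
$e^{\tau\widehat A}$ for a hyperbolic $\widehat A$ with
$\pi A_h=\widehat A\pi$.

\emph{Step 2: the matrix $\widehat C$.} We claim that there is a linear
$\widehat C:Q\to\R^p$ such that
\begin{equation}\label{rep}
t\mapsto\widehat Ce^{t\widehat A}q\ \text{ lies in $\cO(\Sigma)$ and represents
$q$, for every $q\in Q$.}
\end{equation}
This is a variant of the splitting of a behaviour into controllable and
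autonomous parts \cite{PW}. Decompose $Q$ into cyclic subspaces. Let
$q=\pi x_h$ generate one of them, with minimal polynomial $\chi$. Put
$w=C_he^{tA_h}x_h$ and $D=d/dt$. Then $\chi(D)w\in\cO(\Sigma_*)$, so
$\chi(D)w=C_*x_*$ for a trajectory $x_*$ of $\Sigma_*$.

There is a trajectory $z_*$ of $\Sigma_*$ with $\chi(D)z_*=x_*$. On a chain,
$x_*$ has the form $\sum_{j<k}\xi^{(j)}e_j$ with $\xi\in C^k$, and we take
$\sum_{j<k}\eta^{(j)}e_j$ with $\chi(D)\eta=\xi$. On the remaining summand we
apply $\chi(A_0)^{-1}$.

Now $\hat w=w-C_*z_*$ represents $q$, and $\chi(D)\hat w=0$. For polynomials
$f$, define $\widehat Cf(\widehat A)q=(f(D)\hat w)(0)$. Then
$\widehat Ce^{t\widehat A}q=\hat w(t)$. Taking shifts and linear combinations
proves \eqref{rep}.

\emph{Step 3: changing the output matrix.} Let $\widehat C$ be \emph{any} map
satisfying \eqref{rep}, and put $\Delta=C_h-\widehat C\pi$. Then
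$\Delta e^{tA_h}x_h\in\cO(\Sigma_*)$ for every $x_h$. Let $V\subset X$ be the
space of initial states of trajectories on $[0,\infty)$ along which
$C_*x_*+\Delta x_h\equiv0$. This is an output-nulling subspace as in
\cite{Wonham}, and it projects onto $X_h$. Such trajectories stay in $V$, so
$AV\subset V+\im B$. Choose a linear $F:V\to\R^m$ with $(A+BF)V\subset V$.

The projection $V\to X_h$ intertwines $A+BF$ with $A_h$. By Lemma
\ref{section} it has an equivariant section $\sigma(x_h)=(\phi(x_h),x_h)$.
Along every solution $x_h(t)$, the curve $\phi(x_h(t))$ solves $\Sigma_*$ with
control $F\sigma(x_h(t))$. Hence the homeomorphism
\[
(x_*,x_h,u)\longmapsto\bigl(x_*-\phi(x_h),\ x_h,\ u-F\sigma(x_h)\bigr)
\]
and its inverse preserve solutions. Since $C_*\phi(x_h)=-\Delta x_h$,
\[
C_*x_*+C_hx_h=C_*\bigl(x_*-\phi(x_h)\bigr)+\widehat C\pi x_h .
\]
So we may replace $C_h$ by $\widehat C\pi$.

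\emph{Step 4: the matrix $E$.} Lemma \ref{section} gives a conjugacy
$X_h\to Q\times\ker\pi$ with first component $\pi$. The second factor does not
enter the output, and by Proposition \ref{KL} we may replace its operator by
its sign matrix $E$. We arrive at \eqref{can1}, with
\begin{equation}\label{E}
n^\pm(E)=n^\pm(\bar A)-n^\pm(\widehat A).
\end{equation}

\subsection{From continuous maps to linear maps}

\begin{proposition}\label{lin}
Let $H:X\to X'$ be continuous and take trajectories of $\Sigma$ to
trajectories of $\Sigma'$, with $H(0)=0$ and $C'H=C$. Then there is a morphism
$\Sigma_*\to\Sigma'_*$.
\end{proposition}

\begin{proof}
Take $\Sigma$ in the form used in Section \ref{S41}. We define a morphism
$P:\Sigma_*\to\Sigma'$ on each summand separately. Fix
$\psi\in C_c^\infty(-1,1)$ with $\int\psi=1$ and $\int t^i\psi(t)\,dt=0$ for
$1\le i\le n$.

\emph{Step 1: a Brunovsk\'y chain $e_0,\dots,e_{k-1}$.} By \eqref{morph}, the
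conditions on $y_j=Pe_j$ are
\begin{equation}\label{chain}
y_{j-1}-A'y_j\in\im B'\quad(0\le j\le k),\qquad C'y_j=Ce_j\quad(0\le j<k),
\end{equation}
where $y_{-1}=y_k=0$. Put $\xi(t)=\eps^k\psi(t/\eps)$ and
$x_\eps=\sum_{j<k}\xi^{(j)}e_j$. This trajectory is supported in
$[-\eps,\eps]$ and is $O(\eps)$. So $H(x_\eps)$ is a trajectory of $\Sigma'$
that is supported in $[-\eps,\eps]$ and tends to zero uniformly. Set
\[
m_{-1}=0,\qquad
m_j=\eps^{-k-1}\int\frac{(-t)^j}{j!}\,H(x_\eps(t))\,dt\quad(0\le j\le k).
\]
Integration by parts gives $m_{j-1}-A'm_j\in\im B'$. By $C'H=C$ and the moment
conditions on $\psi$, it also gives $C'm_j=Ce_j$ for $j<k$. Finally
$|m_k|\le2\sup_t|H(x_\eps(t))|\to0$. Thus $m_0,\dots,m_{k-1}$ satisfy
\eqref{chain} with an error tending to zero, and Remark \ref{closed} gives an
exact solution.

\emph{Step 2: a Jordan chain of $A_0$.} Let it be $v_j=(A-\lambda)^jv$,
$0\le j<k$, with $(A-\lambda)^kv=0$. We complexify if $\lambda\neq0$. The
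conditions on $y_j=Pv_j$ are
\begin{equation}\label{jordan}
y_{j+1}-(A'-\lambda)y_j\in\im B',\qquad C'y_j=Cv_j\qquad(0\le j<k),
\end{equation}
where $y_k=0$. Put $T=\eps^{-1/k}$, $\psi_T(t)=T^{-1}\psi(t/T)$ and
\[
m_j=\frac{(-1)^j}{\eps}\int\psi_T^{(j)}(t)\,e^{-\lambda t}
H(\eps e^{tA}\tilde v)\,dt\qquad(0\le j\le k).
\]
Integration by parts gives $m_{j+1}-(A'-\lambda)m_j\in\im B'$. For $|t|\le T$
we have $\eps e^{tA}\tilde v=O(1/T)$, and
$\|\psi_T^{(k)}\|_{L^1}=\eps\|\psi^{(k)}\|_{L^1}$. Hence $m_k\to0$. Moreover
\[
C'm_j=\int\psi_T(t)\,C(A-\lambda)^je^{t(A-\lambda)}\tilde v\,dt .
\]
The vector $v$ contributes exactly $Cv_j$, by the moment conditions. If
$\lambda\ne0$, the contribution of $\bar v$ is a fixed linear combination of
integrals $T^i\int s^i\psi(s)e^{-2\lambda Ts}\,ds$. These tend to zero, since
Fourier transforms of test functions decay faster than any power. By Remark
\ref{closed}, \eqref{jordan} has a solution. Using conjugate chains and
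conjugate solutions at $\bar\lambda$ makes $P$ real.

\emph{Step 3.} By \eqref{morph}, $P$ maps $R$ into $R'$, and the induced map
$X_*/R\to X'/R'$ intertwines $\bar A$ and $\bar A'$. Its range lies in the
centre subspace of $\bar A'$. Hence $PX_*\subset X'_*$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\emph{Sufficiency.} Assume i)--iii). Then $\cO(\Sigma_*)=\cO(\Sigma'_*)$, so
both systems have the same $Q$ and $\widehat A$, and one map $\widehat C$
satisfies \eqref{rep} for both. By \eqref{E} they have the same $E$. Their
forms \eqref{can1} are then linearly equivalent by i).

\emph{Necessity.} Let $(H,G)$ be a topological equivalence. Item ii) is
immediate. The same maps give a topological equivalence of $(A,B,0)$ and
$(A',B',0)$. By Willems' theorem \cite{Willems}, in the form
\cite[Theorem 5.1]{Li}, two such systems have the same chain lengths, the
central parts of $\bar A$ and $\bar A'$ are similar, and
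$n^\pm(\bar A)=n^\pm(\bar A')$. This proves iii). It also shows that
$(A_*,B_*,0)$ and $(A'_*,B'_*,0)$ are linearly equivalent.

By time invariance, $H$ and $H^{-1}$ preserve trajectories on every interval.
The constant $H(0)$ is a trajectory of $\Sigma'$ with zero output, so after
subtracting it we may assume $H(0)=0$. Proposition \ref{lin}, applied to $H$
and $H^{-1}$, gives morphisms between $\Sigma_*$ and $\Sigma'_*$ in both
directions. Now i) follows from Proposition \ref{two}.

\emph{Part 2).} The form was constructed in Section \ref{S41}. In any form
\eqref{can1} with the stated properties, $\widehat A$ is similar to the
generator of the shift on $\cO(\Sigma)/\cO(\Sigma_*)$, and \eqref{E} holds.
Their invariance follows from part 1). \qed

\section{Weak topological equivalence}\label{S5}

In this section $B=B'=0$, and we prove Theorem \ref{T2}.

\subsection{Reduction to the canonical form}

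Put $U=X^0+W=X^0\oplus W^h$ and $Q=X/U$. The operator on $Q$ is hyperbolic,
with sign matrix $E_1$. Let $\sigma:Q\to X$ be an equivariant section, given by
Lemma \ref{section}, and let $s:Q\to X$ be a linear section. The map
$(x,q)\mapsto x+\sigma(q)$ is a conjugacy $U\times Q\to X$.

Since $K\subset U$, the map $Cs$ is injective and
$\R^p=CU\oplus CsQ\oplus Y$ for some $Y$. Since $\sigma(q)-sq\in U$, the map
\[
\Psi(w,q,y)=w+C\sigma(q)+y=\bigl(w+C(\sigma(q)-sq)\bigr)+Csq+y
\]
is a homeomorphism $CU\times Q\times Y\to\R^p$. It satisfies
$C(x+\sigma(q))=\Psi(Cx,q,0)$. So the system is weakly equivalent to the one
on $U\times Q$ with output $(Cx,q,0)$.

Apply a conjugacy from $Q$ to the flow of $E_1$, both in the state and in the
output. Next apply Lemma \ref{section} to $W^h\to W^h/N^h$. This splits off
the unobserved factor $N^h$, whose flow is conjugate to that of $E_2$. We
obtain \eqref{can2}, and with it the sufficiency in part 2).

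\subsection{Invariants of a weak equivalence}

Let $(H,\Phi)$ be a weak topological equivalence. Subtracting the equilibrium
$H(0)$ from $H$ and $\Phi(0)$ from $\Phi$, we assume $H(0)=0$. Let
$\pi':X'\to X'/N'$ be the projection and put $h=\pi'H$. The next proof uses
the finite difference argument familiar from the theory of ridge functions.

\begin{lemma}\label{poly}
$H$ maps cosets of $K,N,W$ onto cosets of $K',N',W'$, respectively. For every
$x$, the map $z\mapsto h(x+z)$ is a polynomial of degree less than $n$ on $W$,
with coefficients continuous in $x$.
\end{lemma}

\begin{proof}
Consider the two scalar equations of order $n$ defined by the characteristic
polynomials of $A$ and $A'$. There is $\delta>0$ such that no nonzero real
solution has $n$ zeros in an interval of length $\delta$. Otherwise Rolle's
theorem and compactness would give a nonzero solution with a zero of order
$n$.

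Put $K_t=\ker(Ce^{tA})=e^{-tA}K$. Apply the above to the components of
$Ce^{tA}x$, and to $\ell(e^{tA}k)$ for $k\in K$ and linear functionals $\ell$.
For any distinct $t_1,\dots,t_n\in[0,\delta]$ we obtain
\begin{equation}\label{web}
\bigcap_iK_{t_i}=N,\qquad\sum_iK_{t_i}=W ,
\end{equation}
and likewise for the second system. The identity
$C'e^{tA'}H(x)=\Phi(Ce^{tA}x)$ shows that $x-y\in K_t$ if and only if
$H(x)-H(y)\in K'_t$. With \eqref{web} this proves the first assertion.

By \eqref{web} for the second system, there are linear maps $L_i$ with
$h(x)=\sum_iL_i\Phi(Ce^{t_iA}x)$. Write $\Delta_zh(x)=h(x+z)-h(x)$. The $i$th
summand is annihilated by $\Delta_{k}$ for $k\in K_{t_i}$. Thus
\begin{equation}\label{diff}
\Delta_{k_1}\cdots\Delta_{k_n}h=0\qquad(k_i\in K_{t_i})
\end{equation}
for every choice of distinct times in $[0,\delta]$.

Given $z_1,\dots,z_n\in W$, choose $n^2$ distinct times $t_{ij}\in[0,\delta]$
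and write $z_i=\sum_jk_{ij}$ with $k_{ij}\in K_{t_{ij}}$. Then $\Delta_{z_i}$
is a sum of translates of the operators $\Delta_{k_{ij}}$. Expanding and using
\eqref{diff} gives $\Delta_{z_1}\cdots\Delta_{z_n}h=0$. By Fr\'echet's theorem,
a continuous function whose differences of order $n$ all vanish is a
polynomial of degree less than $n$. The coefficients are continuous in $x$ by
interpolation.
\end{proof}

In particular, $H$ induces conjugacies $N\to N'$, $W\to W'$ and
$X/W\to X'/W'$. Proposition \ref{KL} gives $E_1=E_1'$ and $E_2=E_2'$, which
completes part 1). It also shows that $N_\lambda=0$ if and only if
$N'_\lambda=0$.

The induced bijection $W/N\to W'/N'$ is polynomial. So is its inverse, by
Lemma \ref{poly} for $H^{-1}$. Let $M:W\to W'/N'$ be the derivative of $h|_W$
at $0$. By the chain rule, $M$ induces an isomorphism
\begin{equation}\label{M}
\bar M:W/N\to W'/N',\qquad \bar MA=A'\bar M,\qquad\bar M(K/N)=K'/N' .
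\end{equation}
The same construction for $H^{-1}$ gives $\bar M^{-1}$.

\subsection{Linear equivalence of the cores}

Assume now that both systems satisfy (M), and fix $\lambda\in i\R$.

\emph{Step 1. There is a linear $P:X_\lambda\to X'_\lambda$ with}
\begin{equation}\label{P}
PA=A'P,\qquad\pi'P=M\ \text{ on }W_\lambda .
\end{equation}
Suppose first that $N_\lambda\ne0$, and take a Jordan basis as in (M). Let $v$
generate a chain of length $k$. The members of this chain in $W_\lambda$ are
the $(A-\lambda)^iv$ with $j\le i<k$, for some $0\le j\le k$. Put
$y_\eps=\eps^{-1}\Pi_\lambda H(\eps\tilde v)$. Lemma \ref{deriv}, applied to
$H$ with $V=0$ and to $h$ with $V=W$, gives
\[
(A'-\lambda)^ky_\eps\to0,\qquad
\pi'(A'-\lambda)^jy_\eps\to M(A-\lambda)^jv .
\]
By Remark \ref{closed}, some $y\in X'_\lambda$ satisfies both limiting
equations. Define $P(A-\lambda)^iv=(A'-\lambda)^iy$, and do this for each
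chain.

Suppose next that $N_\lambda=0$. Then $\pi'$ identifies $X'_\lambda$ with
$(X'/N')_\lambda$, and Lemma \ref{deriv} for $h$ gives
\[
M\bigl(W_\lambda\cap(A-\lambda)^jX_\lambda\bigr)\subset
(A'-\lambda)^jX'_\lambda\qquad(j\ge0).
\]
Take a Jordan basis of $X'_\lambda$. Let $v'$ generate a chain of length $j$,
and let $\ell$ be the coordinate functional of $(A'-\lambda)^{j-1}v'$. The
coordinate functional of $(A'-\lambda)^iv'$ is $\ell(A'-\lambda)^{j-1-i}$, and
$\ell(A'-\lambda)^j=0$. By the inclusion above, $\ell M$ extends from
$W_\lambda$ to a functional $\hat\ell$ on $X_\lambda$ that vanishes on
$(A-\lambda)^jX_\lambda$. The sum over all chains of the maps
\[
x\longmapsto\sum_{i=0}^{j-1}
\hat\ell\bigl((A-\lambda)^{j-1-i}x\bigr)\,(A'-\lambda)^iv'
\]
satisfies \eqref{P}.

\emph{Step 2. If $N_\lambda\neq0$, the pairs $(X_\lambda,W_\lambda)$ and
$(X'_\lambda,W'_\lambda)$ are isomorphic.} By this we mean that some linear
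bijection intertwines the operators and matches the subspaces.

Apply Lemma \ref{height} to $H$, to $H|_W$ and to their inverses. For all
$a,b\ge0$, it shows that $H$ restricts to a conjugacy
\[
\cE_a(X)\cap\cE_b(W)\longrightarrow\cE_a(X')\cap\cE_b(W').
\]
By Proposition \ref{KL}, $\lambda$ has the same multiplicity on both sides. In
a basis as in (M), this multiplicity counts the chains of length greater than
$a$ with more than $b$ members in $W_\lambda$. These counts and the Jordan form
of $A$ on $X_\lambda$ determine how many chains have a given length and a given
number of members in $W_\lambda$. The Jordan forms also agree, by Proposition
\ref{KL}. So the two bases can be matched.

\emph{Step 3. The map in \eqref{P} can be chosen bijective, with
$PW_\lambda=W'_\lambda$.} Take $P$ from Step 1, and $P'$ from Step 1 for
$H^{-1}$. These maps send $W_\lambda,N_\lambda$ into $W'_\lambda,N'_\lambda$
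and back, and $T=P'P$ induces the identity on $W_\lambda/N_\lambda$. Decompose
$X_\lambda$ and $X'_\lambda$ as in \eqref{fit}. The summands are invariant,
$W_\lambda$ splits accordingly as $W_{\rm inv}\oplus W_{\rm nil}$, and
$W_{\rm nil}\subset N_\lambda$. The same holds with primes, and $P$ is an
isomorphism of pairs
$(X_{\rm inv},W_{\rm inv})\to(X'_{\rm inv},W'_{\rm inv})$.

The pairs $(X_{\rm nil},W_{\rm nil})$ and $(X'_{\rm nil},W'_{\rm nil})$ are
also isomorphic. If $N_\lambda=0$, both subspaces are zero, and we cancel
Jordan blocks using Proposition \ref{KL}. If $N_\lambda\ne0$, we cancel in
Step 2 by the Krull--Schmidt theorem. That theorem applies because such pairs
are modules of finite length over the ring of triangular $2\times2$ matrices
with polynomial entries.

Replace $P$ on $X_{\rm nil}$ by such an isomorphism. Then \eqref{P} still
holds, since both $\pi'P$ and $M$ vanish on $W_{\rm nil}$.

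\emph{Step 4. Conclusion.} Make conjugate choices at $\lambda$ and
$\bar\lambda$, and add the maps of Step 3. This gives a real intertwining
isomorphism $P^0:X^0\to X'^0$ with $P^0W^0=W'^0$ and $\pi'P^0=M$ on $W^0$.
The state space of the core is $X^0\oplus W^h/N^h$. Use $P^0$ on the first
summand and $\bar M$ on the second.

The resulting isomorphism intertwines $A_{\rm co}$ and $A'_{\rm co}$, maps
$W/N^h$ onto $W'/N'^h$, and induces $\bar M$ on $W/N$. By \eqref{M} it maps
$\ker C_{\rm co}=K/N^h$ onto $\ker C'_{\rm co}$. Since $C_{\rm co}$ and
$C'_{\rm co}$ are surjective, it induces a linear isomorphism of the output
spaces. The cores are therefore weakly linearly equivalent, and Theorem
\ref{T2} is proved. \qed

\section{Examples}\label{S6}

\subsection{An uncontrollable mode that coincides with a zero}

\begin{example}
Fix $\nu\in\R$ and compare the two systems
\[
\dot x_1=x_2,\quad\dot x_2=u,\quad\dot x_3=\nu x_3,\qquad
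w=x_2-\nu x_1+cx_3,\qquad c\in\{0,1\}.
\]
They have the same pair $(A,B)$, and both have all $C^1$ functions as their
outputs. Their trajectories with zero output are governed by
$\dot x_1=\nu x_1-cx_3$, $\dot x_3=\nu x_3$. This ODE is diagonalizable only
for $c=0$, so the systems are never linearly equivalent.

If $\nu\neq0$, both have the same $\Sigma_*$, given by $x_3=0$. If $\nu=0$,
then $\Sigma_*=\Sigma$. By Theorem \ref{T1}, the systems are topologically
equivalent exactly when $\nu\ne0$.
\end{example}

\subsection{Proof of Theorem \ref{T3}}

Let $\cP_d$ be the space of real polynomials in $t$ of degree at most $d$, and
let $D=d/dt$. Put
\begin{align*}
X&=\{(f,g,r)\in\cP_3\times\cP_{13}\times\cP_3:\ D^3f=D^{13}g\},\\
X'&=\{(f,g,r)\in\cP_3\times\cP_{13}\times\cP_4:\ D^3f=D^{13}g=D^4r\}.
\end{align*}
Both spaces have dimension $21$. Let $A$ and $A'$ act by $D$, so that the flows
are translations in $t$. Define outputs in $\cP_3\times\R\cong\R^5$ by
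\[
C(f,g,r)=(f,\ D^3r),\qquad C'(f,g,r)=(f,\ D^3r-D^2f).
\]
In each case the second component is a constant polynomial. The operators are
nilpotent and the outputs are surjective, so both systems equal their cores.

\emph{Step 1: there is no weak linear equivalence.} For both systems,
$\ker C+\ker A^3$ equals $\cP_2\times\cP_{12}\times\cP_2$. This space contains
$AX$. It does not contain $A'X'$, because $r$ can have degree $4$ in $X'$. A
weak linear equivalence would preserve the inclusion
$AX\subset\ker C+\ker A^3$.

\emph{Step 2: median roots.} Write $a=D^3f=D^{13}g$. For $a\ne0$, let $\mu_f$
and $\mu_g$ be the medians of the real parts of the roots of $f$ and $g$,
counted with multiplicity. They are continuous on $\{a\neq0\}$, and both
decrease by $\tau$ when $t$ is replaced by $t+\tau$.

At least two roots of $f$ have modulus at least $|\mu_f|$, and at least seven
roots of $g$ have modulus at least $|\mu_g|$. Landau's inequality says that,
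for a polynomial with leading coefficient $c$ and roots $z_i$, the number
$|c|\prod_i\max(1,|z_i|)$ is at most the Euclidean norm of the coefficients.
On bounded sets of states we therefore have
\begin{equation}\label{med}
\mu_f=O(|a|^{-1/2}),\qquad\mu_g=O(|a|^{-1/7}).
\end{equation}

\emph{Step 3: the homeomorphisms.} For $a\neq0$ put
\[
\theta_{f,g}(t)=a\left[\frac{(t-\mu_g)^4}{24}
+(\mu_g-\mu_f)\frac{(t-\mu_g)^3}{6}\right],\qquad
\varphi(f)=D^2f(0)+a\mu_f .
\]
For $a=0$ put $\theta_{f,g}=0$ and $\varphi(f)=D^2f(0)$. By \eqref{med}, on
bounded sets the coefficients of $\theta_{f,g}$ are
$O(|a|^{1-1/2-3/7})=O(|a|^{1/14})$, and $a\mu_f=O(|a|^{1/2})$. So $\theta$ and
$\varphi$ are continuous everywhere.

The map $(f,g)\mapsto\theta_{f,g}$ commutes with translations, and
$D^4\theta_{f,g}=a$. Hence
\[
H(f,g,r)=(f,\ g,\ r+\theta_{f,g})
\]
is a conjugacy $X\to X'$, whose inverse subtracts $\theta_{f,g}$. For $a\ne0$
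we have $D^3\theta_{f,g}=a(t-\mu_f)$, and $D^2f=D^2f(0)+at$. Thus
$D^3\theta_{f,g}-D^2f=-\varphi(f)$, and this also holds for $a=0$. It follows
that $C'H=\Phi\circ C$, where $\Phi(f,s)=(f,\ s-\varphi(f))$ is a homeomorphism
of $\cP_3\times\R$. \qed

\begin{thebibliography}{99}

\bibitem{BW} A. Berger and A. Wynne, On the classification of
finite-dimensional linear flows, arXiv:1806.03385.

\bibitem{BRS} R. Bru, L. Rodman and H. Schneider, Extensions of Jordan bases
for invariant subspaces of a matrix, \emph{Linear Algebra Appl.} 150 (1991),
209--225.

\bibitem{Bru} P. Brunovsk\'y, A classification of linear controllable systems,
\emph{Kybernetika} 6 (1970), 173--188.

\bibitem{Kuiper} N. H. Kuiper, The topology of the solutions of a linear
differential equation on $\R^n$, in \emph{Manifolds---Tokyo 1973}, Univ. Tokyo
Press, 1975, 195--203.

\bibitem{Ladis} N. N. Ladis, Topological equivalence of linear flows,
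\emph{Differencial'nye Uravnenija} 9 (1973), 1222--1235.

\bibitem{Li} J. Li, Classifications of linear controlled systems,
arXiv:0805.0631.

\bibitem{LZ13} J. Li and Z. Zhang, Topological classification of linear control
systems---an elementary analytic approach, \emph{J. Math. Anal. Appl.} 402
(2013), 84--102.

\bibitem{LZ} J. Li and Z. Zhang, Topological equivalence canonical forms for
linear multivariable systems without control, arXiv:2206.10841.

\bibitem{PW} J. W. Polderman and J. C. Willems, \emph{Introduction to
Mathematical Systems Theory: A Behavioral Approach}, Springer, 1998.

\bibitem{RS} T. Rybalkina and V. V. Sergeichuk, Topological classification of
chains of linear mappings, arXiv:1308.4223.

\bibitem{Willems} J. C. Willems, Topological classification and structural
stability of linear systems, \emph{J. Differential Equations} 35 (1980),
306--318.

\bibitem{Wonham} W. M. Wonham, \emph{Linear Multivariable Control: A Geometric
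Approach}, 3rd ed., Springer, 1985.

\end{thebibliography}
\end{document}
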